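\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\La}{\mathrm{La}}
\newcommand{\Reg}{\texttt{Reg}_T}
\newcommand{\eps}{\epsilon}
\newcommand{\Mall}{\mc{M}_{\mathrm{all}}}
\newcommand{\Mter}{\mc{M}_{\mathrm{ter}}}
\newcommand{\Muni}{\mc{M}_{\mathrm{uni}}}

\title{\bf The Minimax Regret of Episodic Reinforcement Learning\\ with Terminal or Step-Dependent Rewards}
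\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of episodic reinforcement learning when one unknown transition function governs all steps but the reward may depend on the step. There are $X$ states, $A$ actions and $T$ episodes of length $L$, and values lie in $[0,1]$. If the reward is the same at every step, the regret for large $T$ is known to be $\sqrt{XAT}$ up to logarithms of $X$, $A$ and $T$, however long the episodes are. We show that a terminal reward is enough to break this. For $T$ above a polynomial in $X$, $A$ and $\log L$, the minimax regret is
\[
\Theta\Big(\sqrt{XAT\min\{\log L,\sqrt{X\log X}\}}\Big)
\]
with a terminal reward, and $\Theta(\sqrt{XAT\min\{\log L,X\}})$ with arbitrary step-dependent rewards. Only universal constants are hidden. For long episodes, the exponent of $X$ is therefore $3/4$ in the first case and $1$ in the second, and reinforcement learning is polynomially harder than contextual bandits. One polynomial-time algorithm attains both rates. The exponent $3/4$ rests on a new theorem on value iteration: its iterates have bounded variation along residue classes modulo the order of a permutation of the states, however small the transition probabilities are.
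\end{abstract}

\noindent{\bf \emph{Keywords:} Markov decision process, reinforcement learning, minimax regret, planning horizon, occupancy measure, value iteration.}

\section{Introduction}

Episodic Markov decision processes (MDPs) are the basic model for learning to control an unknown system by repeated trials. In many control problems the dynamics are the same at every step, while the objective is not. The system may have to be in a target set at a deadline, or follow a reference that moves in time. A terminal reward is indeed part of the textbook definition of a finite-horizon MDP \cite{puterman}.

Leon and Etesami \cite{leon} combine $\ell_1$ confidence sets with linear programming to obtain regret $\widetilde O(LX\sqrt{TA})$ in layered MDPs, and they ask how to remove a factor $\sqrt X$. This factor is the price of estimating the whole next-state distribution of a state-action pair instead of one number. In a layered MDP, each pair is used at a single step. One number, the expected optimal value of the next state, is then enough, and the factor can be removed \cite{azar,zamir}. If a pair can be used at all $L$ steps, its distribution is tested against $L$ different value functions. Copying the state space restores the layers, but multiplies the number of unknowns by $L$. The underlying question is how much of the factor $\sqrt X$ belongs to the problem rather than to the method.

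We answer this question up to universal constants for terminal and for step-dependent rewards. In both cases, the regret grows like $\sqrt{\log L}$ and then saturates. With step-dependent rewards it saturates at the full factor $\sqrt X$. With a terminal reward it saturates at $(X\log X)^{1/4}$.

\subsection{Related Works}

Algorithms based on $\ell_1$ confidence sets include UCRL2 \cite{jaksch} and UCRL-LP \cite{leon}. UCBVI \cite{azar} attains the minimax regret up to logarithmic factors for large $T$. For step-dependent transitions, Zamir et al.\ \cite{zamir} remove these factors by giving up strict optimism, as MOSS \cite{moss} does for bandits. Dann and Brunskill \cite{dann} study sample complexity with shared transitions and step-dependent rewards.

Jiang and Agarwal \cite{jiang} asked whether long episodes make learning harder once the total reward is normalized to $[0,1]$. The dependence on $L$ was reduced to polylogarithmic in \cite{wang,zhang21} and removed in \cite{li,zhang22}. The best bound free of $L$ is $\sqrt{XAT}+X^8A^3$, up to logarithms of $X$, $A$ and $T$, due to Zhou et al.\ \cite{zhou}. They assume a nonnegative reward that is the same at all steps, with no terminal reward, so that optimal values are monotone in the remaining time. They observe that direct union bounds cost a factor $\min\{\log L,X\}$ under the square root, and they use monotonicity to avoid it. In the same model, Chen \cite{chen} proves a lower bound of order $\sqrt{XAT\log\log\log X}$. To our knowledge, this was the only lower bound above the contextual bandit rate $\sqrt{XAT}$, even with terminal or step-dependent rewards.

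We borrow several ideas. Our lower bounds let the remaining time decide which function of a transition matters, as in \cite{chen}, and they resemble the grouped bandits of \cite{che}. They also use soft covering \cite{wyner}, moment matching \cite{cailow}, and the cycles of prime lengths familiar from unary automata \cite{chrobak}. Our upper bound tolerates some underestimation, as in \cite{zamir,leeoh}. It uses a covering policy similar to that of \cite{monster}, and adapts the cutting and total deviation arguments of \cite{zhou}. Finally, undiscounted value iteration is known to be asymptotically periodic \cite{schweitzer}, with a period that is the order of a permutation \cite{akian}. These limit theorems do not control the transient phase, which can last for the whole episode.

\subsection{Contributions}

Our contribution is threefold:
\begin{itemize}
\item We prove that the regret must grow like $\sqrt{\log L}$, up to $X^{3/4}(\log X)^{1/4}\sqrt{AT}$ with a terminal reward and up to $X\sqrt{AT}$ with step-dependent rewards. These values are reached when $\log L$ is of order $\sqrt{X\log X}$ and $X$, respectively. Hence the bound of \cite{zhou} cannot be extended to either model.
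\item We give an algorithm that matches both lower bounds up to a universal constant, once $T$ exceeds a polynomial in $X$, $A$ and $\log L$. It updates its policy $O(XA\log(LT))$ times.
\item We prove a non-asymptotic periodicity theorem for value iteration, whose constants depend only on the number of states.
\end{itemize}

\noindent\textbf{Notations:} We write $C$ and $c$ for positive universal constants, which may change from line to line. A state-action pair is denoted by $i=(x,a)$, and $P_i=P(\cdot|x,a)$. For a function $f$ on states, $P_if$ and $\Var_i(f)$ are its mean and variance under $P_i$. Logarithms are natural, and $\ell\triangleq4\log(2XALT)$. Auxiliary symbols introduced in an appendix are local to it.

\section{Problem Formulation}

We study an MDP with state space $\mc X$, action space $\mc A$ and transition function $P$. Each episode starts in a fixed state $x_0$. At step $h=0,\dots,L-1$, the learner in state $x_h$ chooses $a_h$, receives $r_h(i_h)$, where $i_h=(x_h,a_h)$, and moves to $x_{h+1}\sim P_{i_h}$. At the end it receives a terminal reward $g(x_L)$. The optimal values are
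\[
V_L=g,\qquad Q_h(i)=r_h(i)+P_iV_{h+1},\qquad V_h(x)=\max_aQ_h(x,a).
\]

\begin{assumption}\label{as}
The rewards $r_h$ and $g$ are nonnegative, and $V_h(x)\le1$ for all $h$ and $x$.
\end{assumption}

Throughout, $X\ge4$, $A\ge2$ and $L\ge3$. We consider three classes of MDPs that satisfy Assumption \ref{as}:
\begin{itemize}
\item $\Mter$: the reward $r_h=r$ does not depend on $h$, and $g$ is arbitrary.
\item $\Muni$: the rewards $r_h$ may depend on $h$ but lie in $[0,1/L]$, and $g=0$.
\item $\Mall$: the rewards $r_h$ and $g$ are arbitrary.
\end{itemize}

\begin{remark}
After multiplication by $L$, the class $\Muni$ is the classical model with step-dependent rewards in $[0,1]$. Assumption \ref{as} bounds only expected returns. In all our hard instances the return also lies in $[0,1]$ surely, which is the normalization of \cite{jiang}.
\end{remark}

As in \cite{zhou,chen}, the learner knows $\mc X$, $\mc A$, $L$, $T$ and the rewards, but not $P$. Let $V(\pi)$ be the expected return of a policy $\pi$, and let $\pi_t$ be the policy used in episode $t$. The regret and the minimax regret of a class $\mc M$ are
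\[
\Reg=\sum_{t=1}^T\big(V_0(x_0)-V(\pi_t)\big),\qquad
\mathfrak R(\mc M)=\inf_{\text{learner}}\ \sup_{\text{MDP in }\mc M}\E[\Reg].
\]
The infimum is over all learners, including randomized and history-dependent ones.

\section{Preliminaries: Occupancy Measures and Value Entropy}

The occupancy measure of a policy $\pi$ is $q^\pi_{i,h}=\Pb\{i_h=i\}$. The set $Q^P$ of occupancy measures is a polytope, and each of its points comes from a Markov policy \cite{puterman}. Inner products are taken over $(i,h)$. For $i=(x,a)$, let
\[
\gap_{i,h}=V_h(x)-Q_h(i),\qquad \sigma^2_{i,h}=\Var_i(V_{h+1}).
\]

\begin{proposition}\label{prop}
Every policy satisfies $\langle q^\pi,\gap\rangle=V_0(x_0)-V(\pi)\le1$ and $\langle q^\pi,\sigma^2\rangle\le1$. Both upper bounds also hold for an episode started at any state and step.
\end{proposition}
\begin{proof}
The identity follows by telescoping. The process $Y_h=1-V_h(x_h)$ is a submartingale in $[0,1]$. Hence $\E Y_{h+1}^2\ge\E Y_h^2+\E\sigma^2_{i_h,h}$, and we sum over $h$.
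\end{proof}

The following notion counts the value functions against which a transition has to be estimated. It ignores steps that carry very little of the total variance.

\begin{definition}\label{def}
Let $1\le\Lambda\le X$. An MDP has \emph{value entropy at most $\Lambda$} if there are a nonempty set $\mc F$ of at most $e^\Lambda$ functions $\mc X\to[-1,1]$ and weights $\Gamma_{i,h}\in\{1,X\}$ such that:
\begin{itemize}
\item[(a)] if $\Gamma_{i,h}=1$, then $\Var_i(V_{h+1}-f)\le(\Lambda/X)\sigma^2_{i,h}$ for some $f\in\mc F$;
\item[(b)] $\langle q,\Gamma^6\sigma^2\rangle\le2$ for every $q\in Q^P$.
\end{itemize}
\end{definition}

\section{Algorithm}

Algorithm \ref{alg} is a variant of UCBVI \cite{azar}. It needs the number $\Lambda$, but not $\mc F$ or $\Gamma$. Its parameters are
\[
\lambda=\sqrt{XA\Lambda/T},\qquad\beta=\Lambda/\lambda,\qquad m=50\big(X\ell+\beta\sqrt\lambda\big).
\]
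Note that $\lambda T=XA\beta=\sqrt{XAT\Lambda}$ is the regret we aim for.

\begin{algorithm}[ht]
\caption{Value Iteration with a Power Bonus}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\mc X$, $\mc A$, $L$, $T$, the rewards, and $\Lambda$.
\State \textbf{Initialization:} $n_i=0$ for all $i$.
\For{$t=1,\dots,T$}
\If{$t=1$ or some $n_i$ has changed}
\State Set $U_L=g$. For $h=L-1,\dots,0$, compute $\hat Q_h$ and $U_h$ by Eq.~\eqref{eq:update}.
\EndIf
\State Execute a policy $\pi_t$ that is greedy with respect to $\hat Q$.
\State For each pair $i$ played so far, set $n_i$ to the largest power of two not exceeding its number of plays.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Model Estimation}

Let $\bar P_{i,n}$ be the empirical distribution of the first $n$ successors of the pair $i$, and let $\overline{\Var}_{i,n}$ be the variance under it. The algorithm uses only $n\in\{1,2,4,\dots\}$ with $n\le LT$. Sums over $n$ always range over these values, and there are at most $\ell$ of them. Each $n_i$ changes at most $1+\log_2(LT)$ times, and each policy update takes $O(LX^2A)$ arithmetic operations.

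\subsection{Power Bonus for Policy Update}

For a variance $s\ge0$, define $b(s,n)=(\lambda s)^{1/3}(\beta/n)^{2/3}$. If $n_i=0$, set $\hat Q_h(i)=2$. Otherwise, with $n=n_i$, set
\begin{equation}\label{eq:update}
\hat Q_h(i)=\min\Big\{2,\ r_h(i)+\bar P_{i,n}U_{h+1}+b\big(\overline{\Var}_{i,n}(U_{h+1}),n\big)+\frac mn\Big\},
\qquad U_h(x)=\max_a\hat Q_h(x,a).
\end{equation}
The bonus decays like $n^{-2/3}$. It exceeds the typical error $\sqrt{s\Lambda/n}$ exactly as long as this error exceeds $\lambda s$. By Proposition \ref{prop}, errors below $\lambda s$ cost at most $\lambda$ per episode.

\section{Main Results}

In this section, we state the minimax rates and derive them from an upper bound, a structural theorem and a lower bound. Let
\[
\Lambda_1=\min\{\log L,\sqrt{X\log X}\},\qquad\Lambda_2=\min\{\log L,X\}.
\]

\begin{theorem}\label{thm:main}
If $T\ge X^6A\ell^{16}$, then, with universal implied constants,
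\[
\mathfrak R(\Mter)=\Theta\big(\sqrt{XAT\Lambda_1}\big),\qquad
\mathfrak R(\Muni)=\Theta\big(\sqrt{XAT\Lambda_1}\big),\qquad
\mathfrak R(\Mall)=\Theta\big(\sqrt{XAT\Lambda_2}\big).
\]
Algorithm \ref{alg} attains all three rates.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and Lemma \ref{lem:entropy} below, since $T\ge X^2A\ell^{16}$ and $X^2A\ell^2\le\sqrt{XAT}$. The lower bounds follow from Theorem \ref{thm:lower}, since $T\ge XA\Lambda_1^{10}$ and $T\ge XA\Lambda_2$.
\end{proof}

\subsection{Regret of the Algorithm}

\begin{theorem}\label{thm:upper}
If the MDP has value entropy at most $\Lambda$ and $T\ge XA\Lambda\ell^{16}$, then Algorithm \ref{alg} satisfies
\[
\E[\Reg]\le C\big(\sqrt{XAT\Lambda}+X^2A\ell^2\big).
\]
\end{theorem}
\begin{proof}
The condition on $T$ says that $\lambda^{1/8}\ell\le1$. Put $w_{i,h}=\lambda\sigma^2_{i,h}$.

The variance of a pair changes with the step, so the usual summation of bonuses loses a logarithm of $LT$. To avoid this loss, we compare the algorithm with a near-optimal policy that explores. The lemmas in this proof are proved in Appendix \ref{ap:upper}.

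\begin{lemma}\label{lem:design}
There are deterministic $q^\circ\in Q^P$ and $y_i>0$ such that $\phi_{i,h}\triangleq\min\{w_{i,h}^{1/3}y_i,\sqrt\lambda\,\sigma^2_{i,h}\}$ satisfies:
\begin{itemize}
\item[(a)] $\langle q^\circ,\gap\rangle\le\lambda$;
\item[(b)] $\langle q,\phi\rangle\le\lambda+\langle q,\gap\rangle$ for every $q\in Q^P$;
\item[(c)] if $y_i\le\beta^{2/3}$, then $\sum_hq^\circ_{i,h}\phi_{i,h}\ge\beta/(2T)$.
\end{itemize}
\end{lemma}

We may assume that the successors of each pair are drawn in advance as an i.i.d.\ sequence. For $f:\mc X\to[-1,1]$, let $\xi_{i,n}(f)$ be the number $\xi\ge0$ for which
\begin{equation}\label{eq:xi}
|(\bar P_{i,n}-P_i)f|=\sqrt{2\Var_i(f)\xi/n}+2\xi/n .
\end{equation}
Bernstein's inequality gives $\Pb\{\xi_{i,n}(f)\ge s\}\le2e^{-s}$. Let $\mathbf 1_x$ be the indicator of the state $x$. Since $|\mc F|\le e^\Lambda$,
\[
\omega_{i,n}\triangleq1+\frac1\Lambda\max_{f\in\mc F}\xi_{i,n}(f)+\frac1X\sum_x\xi_{i,n}(\mathbf 1_x)
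\qquad\text{satisfies}\qquad\E\,\omega_{i,n}^4\le C.
\]

Let $n_i^t$ be the value of $n_i$ in episode $t$. Let $\tau_t$ be the first step of this episode whose pair $i$ has already been played at least $2n_i^t$ times in total, with $\tau_t=L$ if there is none. Call the steps before $\tau_t$ \emph{counted}. A counted step has $n_i^t\ge1$, and at most $n$ counted steps use the pair $i$ with $n_i^t=n$. If $\tau_t<L$, then some $n_i$ increases, so this happens in at most $XA\ell$ episodes.

Let $c^t_{i,h}=\min\{b(\sigma^2_{i,h},n_i^t),\sigma^2_{i,h}\}$, with $c^t_{i,h}=\sigma^2_{i,h}$ if $n_i^t=0$. Define
\[
\textsc{Credit}=\sum_{t=1}^T\langle q^\circ,c^t\rangle,\qquad
\textsc{Cost}=\sum_{\text{counted }(t,h)}20\,\Gamma_{i,h}\,\omega_{i,n}\,b(\sigma^2_{i,h},n),
\]
where, in the second sum, $i$ is the pair played and $n=n_i^t$. \textsc{Cost} accounts for the bonuses and errors along the learner's trajectories. \textsc{Credit} is the bonus that the comparator would collect.

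\begin{lemma}\label{lem:decomp}
$\E[\Reg+\frac14\textsc{Credit}]\le3\,\E[\textsc{Cost}]+C(\lambda T+XAm\ell)$.
\end{lemma}

\begin{lemma}\label{lem:cost}
$3\,\E[\textsc{Cost}]\le\E[\frac12\Reg+\frac14\textsc{Credit}]+C\lambda T$.
\end{lemma}

Together they give $\E[\Reg]\le C(\lambda T+XAm\ell)$. Finally, $XAm\ell\le50(X^2A\ell^2+\lambda T)$ because $\sqrt\lambda\,\ell\le1$.
\end{proof}

\subsection{Periodicity of Value Iteration}

Landau's function $\La(X)$ is the largest least common multiple of positive integers with sum at most $X$. Equivalently, it is the largest order of a permutation of $X$ points. It satisfies $\log\La(X)\sim\sqrt{X\log X}$ \cite{landau}. The next theorem is proved in Appendix \ref{ap:period}.

\begin{theorem}\label{thm:period}
Let $r\ge0$, and let $W_0,\dots,W_L:\mc X\to[0,1]$ satisfy $W_{n+1}(x)=\max_a\{r(x,a)+P_{x,a}W_n\}$. Then there is a positive integer $p\le\La(X)$ such that
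\[
\sum_{n=p}^{L}\|W_n-W_{n-p}\|_\infty\le p\,X^C .
\]
\end{theorem}

The bound does not depend on $L$, $A$ or the transition probabilities. On a disjoint union of deterministic cycles, the iterates can have period exactly $\La(X)$. The theorem says that randomness and control cannot produce many more distinguishable value functions than such cycles do. This yields the following lemma, proved in Appendix \ref{ap:entropy}.

\begin{lemma}\label{lem:entropy}
Every MDP in $\Mall$ has value entropy at most $\Lambda_2$. Every MDP in $\Mter$ or $\Muni$ has value entropy at most $\min\{\Lambda_2,C\sqrt{X\log X}\}$.
\end{lemma}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $T$, we have $\mathfrak R(\Mall)\ge c\min\{T,\sqrt{XAT\Lambda_2}\}$. If $T\ge XA\Lambda_1^{10}$, then $\mathfrak R(\Mter)$ and $\mathfrak R(\Muni)$ are at least $c\sqrt{XAT\Lambda_1}$.
\end{theorem}
\begin{proof}
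Let $\mc O$ be a set of at most $X/2$ \emph{outcome} states, which the process never leaves and on which actions have no effect. The other states, except $x_0$, are \emph{contexts}. There are $J\ge X/4$ of them, and $x_0$ leads to a uniformly random one. In a context, one action waits. Each of the other $A-1$ actions is an \emph{arm}, which moves to $\mc O$ according to its own unknown law.

We will choose the rewards so that waiting until the end returns $v$, while pulling an arm at step $h\in\{1,\dots,L-1\}$ and landing in $o$ returns
\begin{equation}\label{eq:payoff}
(1-\kappa_h)v+\kappa_hf_h(o).
\end{equation}
Here $\kappa_h\in[0,1]$, and each of the functions $f_h:\mc O\to[0,1]$ occurs at some step with $\kappa_h=1$. Thus the learner selects a function by waiting, and an arm with law $\mu$ is worth $\val(\mu)=\max_h\mu f_h$.

Let $n=\lceil32T/(XA)\rceil$. Two priors $\Pi_0,\Pi_1$ on laws $\mu$ form a \emph{$\Delta$-hard pair} if:
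\begin{itemize}
\item $\val(\mu)\le v-\Delta$ almost surely under $\Pi_0$, and $\val(\mu)\ge v+\Delta$ almost surely under $\Pi_1$;
\item the mixtures $\E_{\Pi_0}\mu^{\otimes n}$ and $\E_{\Pi_1}\mu^{\otimes n}$ are within $1/4$ in total variation.
\end{itemize}
The next three lemmas are proved in Appendix \ref{ap:lower}.

\begin{lemma}\label{lem:reduction}
If a $\Delta$-hard pair exists, every learner has $\E[\Reg]\ge\Delta T/4$ for some choice of the arm laws.
\end{lemma}

\begin{lemma}\label{lem:code}
There is a construction in $\Mall$ with a $\Delta$-hard pair, where $\Delta\ge c\min\{1,\sqrt{\Lambda_2/n}\}$.
\end{lemma}

\begin{lemma}\label{lem:primes}
If $n\ge\Lambda_1^{10}$, there is a $\Delta$-hard pair with $\Delta\ge c\sqrt{\Lambda_1/n}$, $v\in[0,1]$ and $f_h=g\circ\varsigma^{L-1-h}$. Here $g:\mc O\to\{0,1\}$, and $\varsigma$ is a permutation of $\mc O$ of order at most $L/3$.
\end{lemma}

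Lemmas \ref{lem:reduction} and \ref{lem:code} give the bound for $\Mall$. For the other classes, let the process move on $\mc O$ by the permutation $\varsigma$ of Lemma \ref{lem:primes}.

For $\Mter$, take $r=0$, with terminal reward $g$ on $\mc O$ and $v$ elsewhere. Then Eq.~\eqref{eq:payoff} holds with $\kappa_h=1$.

For $\Muni$, pay rewards only at steps $h\ge\lceil L/2\rceil$, namely $g(\varsigma^{L-h}o)/L$ in $o\in\mc O$ and $v/L$ elsewhere. The returns are those of Eq.~\eqref{eq:payoff} multiplied by $\lfloor L/2\rfloor/L\ge1/3$, where $\kappa_h$ is the fraction of paying steps after $h$. We have $\kappa_h=1$ for $1\le h<\lceil L/2\rceil$, and these steps cover a full period of $\varsigma$. In both cases, Lemma \ref{lem:reduction} completes the proof.
\end{proof}

\section{Conclusion}

We have determined, up to universal constants and for large $T$, the minimax regret of episodic MDPs with shared transitions and terminal or step-dependent rewards. For long episodes, i) the factor $\sqrt X$ paid by $\ell_1$ confidence sets is unavoidable with general rewards, and ii) a factor $(X\log X)^{1/4}$ of it remains with a terminal reward or with uniformly bounded rewards. Our threshold on $T$ is a large polynomial and involves $\log L$. A natural next step is to remove this dependence and to find the minimax regret for small $T$.

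\appendix

\section{Proof of Lemmas \ref{lem:design}, \ref{lem:decomp} and \ref{lem:cost}}\label{ap:upper}

\begin{proof}[Proof of Lemma \ref{lem:design}]
Let $\eta=\beta/T=\lambda/(XA)$, $Y=2\beta^{2/3}$ and $\phi_{i,h}(y)=\min\{w_{i,h}^{1/3}y,\sqrt\lambda\sigma^2_{i,h}\}$. For $q\in Q^P$, the equation
\[
\sum_hq_{i,h}\phi_{i,h}(y)+\eta y/Y=\eta
\]
has a unique solution $y_i(q)\in(0,Y]$, and this solution is continuous in $q$. Map $q$ to the set of maximizers of $\sum_{i,h}q'_{i,h}(\phi_{i,h}(y_i(q))-\gap_{i,h})$ over $q'\in Q^P$. This map has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $q^\circ$.

Put $y_i=y_i(q^\circ)$. The equation gives (c), and also $\langle q^\circ,\phi\rangle\le XA\eta=\lambda$. Hence $\langle q,\phi-\gap\rangle\le\lambda-\langle q^\circ,\gap\rangle$ for all $q\in Q^P$. This implies (b). Taking $q$ optimal gives (a).
\end{proof}

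In the next two proofs we drop the indices $i,h,n$ when they are clear. We write $u=\beta/n$ and $b=b(\sigma^2,n)=w^{1/3}u^{2/3}$. Note that $wu=\sigma^2\Lambda/n$.

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
Let $\mc E_t$ be the following event: for all $i$ and $n\le n_i^t$, we have $\xi_{i,n}(f)\le\ell$ whenever $f$ is some $\mathbf 1_x$ or one of $V_1,\dots,V_L$, and $\xi_{i,n}(f)\le\ell+\Lambda$ whenever $f\in\mc F$. This event is determined before episode $t$. A union bound over all $n\le LT$ gives $\Pb(\mc E_t)\ge1-1/T$. We work on $\mc E_t$, and first consider a pair with $n=n_i^t\ge1$.

\smallskip\noindent\textbf{Bounding the estimation error:}
Let $f$ be any function with $\|f\|_\infty\le2$, possibly depending on the data. Expand $f-Pf$ in indicators and apply Eq.~\eqref{eq:xi} and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:all}
|(\bar P-P)f|\le\sqrt{2X\min\{\omega,\ell\}\Var(f)/n}+8X\ell/n.
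\end{equation}
Let $e=(\bar P-P)V_{h+1}$. If $\Gamma=1$, take $f\in\mc F$ from Definition \ref{def}, so that $\Var(f)\le4\sigma^2$. Apply Eq.~\eqref{eq:xi} to $f$ and Eq.~\eqref{eq:all} to $V_{h+1}-f$. If $\Gamma=X$, apply Eq.~\eqref{eq:all} to $V_{h+1}$. In both cases,
\begin{equation}\label{eq:over}
|e|\le\sqrt{18\Gamma\omega wu}+12X\ell/n\le w+18\Gamma\omega b+m/n.
\end{equation}
The second step uses $\sqrt{kwu}=w^{1/4}(k^{2/3}b)^{3/4}\le w+kb$ for $k\ge1$.

We also need a bound for fixed $(i,h)$. Suppose that $w>0$. Put $\rho_n=u/w$, $\xi_n=\xi_{i,n}(V_{h+1})$ and $s=\sqrt{2\xi_n\rho_n}$. Then $b=w\rho_n^{2/3}$ and $|e|\le ws+2\ell/n$. The inequalities $s\le1+s^2$ and $s\le k+s^6/k^5$, with $k=\rho_n^{2/3}/4$, give
\begin{equation}\label{eq:under}
|e|\le\zeta_{i,h}+\frac b4+\frac m{2n},\qquad
\zeta_{i,h}\triangleq w+Cw\sum_{n'}(1+\xi_{n'}^3)\min\{\rho_{n'},\rho_{n'}^{-1/3}\}.
\end{equation}
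The numbers $\rho_{n'}$ form a geometric sequence with ratio $1/2$, so $\E\zeta_{i,h}\le Cw_{i,h}$. If $w=0$, then $e=0$ and we set $\zeta_{i,h}=0$. Thus $\E\langle q^\circ,\zeta\rangle\le C\lambda$.

\smallskip\noindent\textbf{One step of value iteration:}
Let $D_h=U_h-V_h$, which takes values in $[-1,2]$. Write $D=D_{h+1}$ and $\hat s=\overline{\Var}(U_{h+1})$. On $\mc E_t$, we have $|\bar P(x)-P(x)|\le P(x)/2+3\ell/n$ for all $x$. Therefore $\hat s\le\frac32\Var(U_{h+1})+12X\ell/n$ and $\Var(U_{h+1})\le2\hat s+24X\ell/n$. With $s'=3\Var(D)+48X\ell/n$, it follows that $\hat s\le3\sigma^2+s'$ and $\sigma^2\le4\hat s+s'$. Since $b(\cdot,n)$ is increasing and subadditive,
\[
b/2-b(s',n)\le b(\hat s,n)\le2b+b(s',n).
\]
The AM--GM inequality gives $b(s',n)\le s'/96+10\beta\sqrt\lambda/n$. Eq.~\eqref{eq:all} gives $|(\bar P-P)D|\le\Var(D)/32+24X\ell/n$. These two quantities sum to at most $\Var(D)/16+m/(2n)$.

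Let $\tilde Q$ be the second argument of the minimum in Eq.~\eqref{eq:update}. Using Eqs.~\eqref{eq:over} and \eqref{eq:under}, we obtain
\begin{equation}\label{eq:step}
PD-\tfrac1{16}\Var(D)+\tfrac14b-\zeta\ \le\ \tilde Q-Q_h(i)\ \le\ PD+\tfrac1{16}\Var(D)+B_{i,h},
\end{equation}
where $B_{i,h}=w+20\Gamma\omega b+3m/n$.

To absorb $\Var(D)$, let $\psi_\pm(s)=s\pm s^2/8$ on $[-2,2]$, extended to $\mathbb R$ with slope one. All slopes lie in $[1/2,3/2]$, and $P\psi_\pm(D)=\psi_\pm(PD)\pm\Var(D)/8$. Hence, for $\alpha,\alpha'\ge0$,
\begin{align}
s\le PD+\tfrac1{16}\Var(D)+\alpha-\alpha'&\ \Longrightarrow\ \psi_+(s)\le P\psi_+(D)+\tfrac32\alpha-\tfrac12\alpha',\label{eq:plus}\\
s\ge PD-\tfrac1{16}\Var(D)-\alpha+\alpha'&\ \Longrightarrow\ \psi_-(s)\ge P\psi_-(D)-\tfrac32\alpha+\tfrac12\alpha'.\label{eq:minus}
\end{align}

\smallskip\noindent\textbf{Following the learner:}
The greedy pair $i$ at $x$ satisfies $D_h(x)\le\tilde Q-Q_h(i)-\gap_{i,h}$. Apply Eqs.~\eqref{eq:step} and \eqref{eq:plus} at the steps before $\tau_t$. We have $D_L=0$ and $\psi_+(D_h)\le5/2$, and the expected sum of gaps from step $\tau_t$ onward is at most one. Writing $\E_t$ and $\Pb_t$ for conditioning on earlier episodes, we get
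\begin{equation}\label{eq:learner}
\psi_+(D_0(x_0))\le\tfrac32\E_t\sum_{h<\tau_t}B_{i_h,h}-\tfrac12\langle q^{\pi_t},\gap\rangle+3\,\Pb_t\{\tau_t<L\}.
\end{equation}

\smallskip\noindent\textbf{Following the comparator:}
Hold the array $c^t/8-\frac32(\zeta+\gap)$ fixed. Let $J_h(x)$ be its expected sum from $(x,h)$ onward under a Markov policy that induces $q^\circ$. By Proposition \ref{prop}, $J_h\le1/8$.

We show that $\psi_-(D_h)\ge J_h$ by backward induction, starting from $D_L=J_L=0$. If $U_h(x)=2$, then $\psi_-(D_h(x))\ge\psi_-(1)>1/8$. Otherwise, every pair $i$ at $x$ has $n_i^t\ge1$ and $D_h(x)\ge\tilde Q-Q_h(i)-\gap_{i,h}$. Eqs.~\eqref{eq:step} and \eqref{eq:minus} then give the claim.

Since $\psi_-\le\psi_+$, combining this with Eq.~\eqref{eq:learner} and Lemma \ref{lem:design}(a) shows that, on $\mc E_t$,
\[
\langle q^{\pi_t},\gap\rangle+\tfrac14\langle q^\circ,c^t\rangle
\le3\,\E_t\sum_{h<\tau_t}B_{i_h,h}+6\,\Pb_t\{\tau_t<L\}+3\langle q^\circ,\zeta\rangle+3\lambda.
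\]
Outside $\mc E_t$, the left side is at most $2$ and the right side is nonnegative. Take expectations and sum over $t$. The terms $w$ in $B$ contribute at most $3\lambda T$, the terms $3m/n$ at most $9XAm\ell$, and the events $\{\tau_t<L\}$ at most $6XA\ell$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Let $v_i(n)=(\beta/n)^{2/3}/y_i$, with $v_i(0)=\infty$. Let $\bar v_i^t=\min\{v_i(n_i^t),\lambda^{-1/2}\}$, which is nonincreasing in $t$. The definitions give $c^t_{i,h}\ge\phi_{i,h}\bar v_i^t$. Put $G_i=\frac1T\sum_t\bar v_i^t$ if $y_i\le\beta^{2/3}$, and $G_i=1$ otherwise. In the second case, $v_i(n)\le1$ for all $n\ge1$. By Lemma \ref{lem:design}(c) and monotonicity,
\begin{equation}\label{eq:G}
\textsc{Credit}\ge\frac\beta2\sum_iG_i-\frac{\lambda T}2,\qquad\text{and}\qquad\frac tT\,\bar v_i^t\le G_i\quad\text{if }n_i^t\ge1.
\end{equation}

Consider a counted step of episode $t$. Let $K=20\Gamma\omega$, $v=v_i(n)$ and $\mu_i(n)=\min\{v,1/v\}^{1/4}+\lambda^{1/8}$. We claim that
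\begin{equation}\label{eq:point}
Kb\le\tfrac16\phi+\sqrt{T/t}\,\Gamma^6w+C\omega^2(1+G_i^{1/4})\mu_i(n)\,u .
\end{equation}
We may assume that $Kb$ exceeds each of the first two terms. Let $\varrho=w/(Kb)$, so that $\varrho\le\Gamma^{-6}\sqrt{t/T}$. Since $b^3=wu^2$, we have $Kb=K^{3/2}\varrho^{1/2}u$. There are two cases.
\begin{itemize}
\item If $\phi=w/\sqrt\lambda$, then also $\varrho\le6\sqrt\lambda$. Taking the geometric mean of the two bounds gives $\varrho\le C\lambda^{1/4}\Gamma^{-3}$. Hence $Kb\le C\omega^{3/2}\lambda^{1/8}u$.
\item If $\phi=w^{1/3}y_i=b/v$, then $v\ge1/(6K)$, so $v^{-1/4}\le\sqrt{6K}\min\{v,1/v\}^{1/4}$. By Eq.~\eqref{eq:G}, $(t/T)^{1/4}\le G_i^{1/4}(v^{-1/4}+\lambda^{1/8})$. Hence $Kb\le CK^2\Gamma^{-3}G_i^{1/4}\mu_i(n)u$.
\end{itemize}
This proves Eq.~\eqref{eq:point}. We now sum it over the counted steps and take expectations.

By Lemma \ref{lem:design}(b), the first term contributes at most $(\lambda T+\E[\Reg])/6$. By Definition \ref{def}(b), the second contributes at most $2\lambda\sum_t\sqrt{T/t}\le4\lambda T$. Each $(i,n)$ occurs in at most $n$ counted steps. So, by Young's inequality, the third term sums to at most
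\[
C\beta\sum_i(1+G_i^{1/4})\Omega_i\le\beta\sum_i\Big(\frac{G_i}{24}+C(1+\Omega_i^2)\Big),\qquad\Omega_i\triangleq\sum_n\mu_i(n)\omega_{i,n}^2 .
\]
The numbers $v_i(n)$ are deterministic and geometric with ratio $2^{-2/3}$. Hence $\sum_n\mu_i(n)\le C+\lambda^{1/8}\ell\le C$, and $\E\Omega_i^2\le C$ by Minkowski's inequality. By Eq.~\eqref{eq:G} and $XA\beta=\lambda T$, the third term contributes at most $\E[\textsc{Credit}]/12+C\lambda T$. Multiplying by three finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:period}}\label{ap:period}

The following inequality is used in the proof.

\begin{lemma}[Boyd and Doyle \cite{boyd}]\label{lem:bd}
Let $G(z)=\sum_{n\ge0}g_nz^n$ be a ratio of polynomials of degree at most $k$, with no pole in $|z|\le1$. Then $\sum_n|g_n|\le(2k+1)\max_{|z|=1}|G(z)|$.
\end{lemma}

Set $W_n=0$ for $n<0$, and continue the iteration beyond $L$ with zero reward. Then $0\le W_n\le1$ and $W_{n+1}(x)\ge P_{x,a}W_n$ for all $n$, $x$ and $a$. Write $F_x(n)=W_n(x)$. For a sequence $F$ that vanishes at negative indices, let
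\[
\nabla_pF(n)=F(n)-F(n-p),\qquad\|F\|_\gamma=\sum_{n\ge0}\gamma^n|F(n)|\quad(0<\gamma<1).
\]
This norm is submultiplicative under convolution, and $\|F_x\|_\gamma\le1/(1-\gamma)$.

We first show that $F_y$ is nearly periodic for as long as the process can keep returning to $y$. We then find a common period and pass to the sup norm.

\smallskip\noindent\textbf{Step 1: Comparing two states.}
Start a stationary deterministic policy at $x$, and let $\tau\in\{1,2,\dots,\infty\}$ be the first positive time at which it is in $y$. Let $d_\gamma(x,y)$ be the minimum of $\E\sum_{0\le t<\tau}\gamma^t$ over such policies. It is continuous and nondecreasing in $\gamma$. For a minimizing policy, let $\rho_{xy}(t)=\Pb\{\tau=t\}$. Then $\|\rho_{xy}\|_\gamma=1-(1-\gamma)d_\gamma(x,y)$.

The process $W_{n-t}(x_t)$ is a nonnegative supermartingale. By optional stopping, $s_{xy}\triangleq F_x-\rho_{xy}*F_y$ is nonnegative. Therefore
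\begin{equation}\label{eq:slack}
\|s_{xy}\|_\gamma=\|F_x\|_\gamma-\|\rho_{xy}\|_\gamma\|F_y\|_\gamma\le\|F_x\|_\gamma-\|F_y\|_\gamma+d_\gamma(x,y).
\end{equation}
Adding the same bound for $s_{yx}$ gives $\|s_{xy}\|_\gamma\le d_\gamma(x,y)+d_\gamma(y,x)$. Hence, for every $p$,
\begin{equation}\label{eq:transfer}
\|\nabla_pF_x\|_\gamma\le\|\nabla_pF_y\|_\gamma+2\big(d_\gamma(x,y)+d_\gamma(y,x)\big).
\end{equation}

\smallskip\noindent\textbf{Step 2: The lifetime and period of a state.}
Put $K=12X$, $R=16XK$ and $\alpha=1/(8XR)$. Let $\gamma_y$ be the largest $\gamma\in[1/2,1-1/L]$ with $d_\gamma(y,y)\le K$. It exists because $d_{1/2}\le2$. Call $M_y=1/(1-\gamma_y)$ the \emph{lifetime} of $y$, and call $y$ \emph{slow} if $M_y\ge2R$.

Fix a slow state $y$, the discount $\gamma=\gamma_y$, and a policy that attains $d_\gamma(y,y)$. Let $\tau$ be the return time to $y$, and let $\rho=\rho_{yy}$. We have $\gamma^t\ge1/2$ for $t\le R$, so $\Pb\{\tau>R\}\le2K/R=1/(8X)$. Call an integer $t\le R$ \emph{heavy} if $\rho(t)\ge\alpha$. Then $\tau$ is heavy with probability at least $1-1/(4X)$. Let $p_y$ be the greatest common divisor of the heavy integers.

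For $0\le t<p_y$, we have $\Pb\{\tau>t\}\ge3/4$. So there is a state $v_t$ with $\Pb\{x_t=v_t,\tau>t\}\ge3/(4X)$. Given this event, $\tau$ is heavy with probability at least $2/3$. Thus the hitting time of $y$ from $v_t$ is congruent to $-t$ modulo $p_y$ with probability at least $2/3$. It follows that the states $v_t$ are distinct, and $\mc C_y\triangleq\{v_0,\dots,v_{p_y-1}\}$ has exactly $p_y$ elements. In particular, $p_y\le X$.

The Markov property at time $t$ gives $K\ge\frac3{4X}\cdot\frac12\,d_\gamma(v_t,y)$. For $t\ge1$, each excursion from $y$ visits $v_t$ with probability at least $3/(4X)$. So the discounted time $d$ from $y$ to $v_t$ under our policy satisfies $d\le K+(1-\frac3{4X})d$. Together with $v_0=y$, these bounds give
\begin{equation}\label{eq:close}
d_\gamma(v,y)+d_\gamma(y,v)\le4XK\qquad\text{for all }v\in\mc C_y\text{ and }\gamma\le\gamma_y .
\end{equation}

\smallskip\noindent\textbf{Step 3: A slow state is nearly periodic.}
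Keep the notation of Step 2, and write $p=p_y$. We show that
\begin{equation}\label{eq:slow}
\|\nabla_{p_y}F_y\|_{\gamma_y}\le X^C .
\end{equation}
The renewal equation $F_y=\rho*F_y+s_{yy}$ gives $F_y=u*s_{yy}$, where $u(n)=\Pb\{x_n=y\}$. By Eq.~\eqref{eq:slack}, $\|s_{yy}\|_\gamma\le K$. So it suffices to bound $\|\nabla_pu\|_\gamma$. If $\mathbf P$ is the transition matrix of the policy, the generating function of $\gamma^n\nabla_pu(n)$ is
\[
G(z)=\big(1-(\gamma z)^p\big)\big[(I-\gamma z\mathbf P)^{-1}\big]_{yy}=\frac{1-(\gamma z)^p}{w},\qquad w\triangleq1-\sum_t\rho(t)\gamma^tz^t .
\]
It is rational of degree at most $2X$ and has no pole in $|z|\le1$. By Lemma \ref{lem:bd}, it suffices to show that $|G(z)|\le X^C$ for $|z|=1$.

Write $z=\zeta e^{\mathrm i\theta}$ with $\zeta^p=1$ and $|\theta|\le\pi/p$. By conjugation, assume that $\theta\ge0$. The numerator of $G$ has modulus at most $p(1-\gamma+\theta)$. Taking the real part of $w$ gives
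\begin{equation}\label{eq:real}
|w|\ge1-\gamma+\frac12\sum_t\rho(t)\gamma^t|1-z^t|^2 .
\end{equation}
It remains to prove that $\theta\le X^C|w|$, and we may assume that $\theta>0$.

Let $t_1$ be heavy. In the cyclic group $\mathbb Z_{t_1}$, the element $p$ is a sum of fewer than $t_1$ heavy integers. So, in $\mathbb Z$, it is a signed sum of at most $2R$ heavy integers. By Eq.~\eqref{eq:real}, each heavy $t$ has $|1-z^t|\le2\sqrt{|w|/\alpha}$. Hence
\[
2\theta/\pi\le|1-z^p|\le4R\sqrt{|w|/\alpha},
\]
which gives $\theta^2\le X^C|w|$. This settles the case $\theta\ge1/(pR)$.

Otherwise, let $t_0=1/(p\theta)>R$. Split $-\operatorname{Im}w=\sum_t\rho(t)\gamma^t\operatorname{Im}z^t$ into three parts.
\begin{itemize}
\item If $t\le t_0$ and $\zeta^t=1$, then $\operatorname{Im}z^t=\sin(t\theta)\ge\theta/2$. All heavy $t$ are of this kind, so this part is at least $\theta/6$.
\item If $t\le t_0$ and $\zeta^t\ne1$, then $|1-z^t|\ge4/p-t\theta\ge1/p$. Hence $|\operatorname{Im}z^t|\le p|1-z^t|^2$. By Eq.~\eqref{eq:real}, this part has modulus at most $2p|w|$.
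\item We have $\sum_{t>t_0}\rho(t)\gamma^t\le t_0^{-1}\sum_t\rho(t)\,t\gamma^t\le Kp\theta$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:real}, the part with $t>t_0$ has modulus at most $\sqrt{2Kp\theta|w|}$.
\end{itemize}
Thus $\theta/6\le(1+2p)|w|+\sqrt{2Kp\theta|w|}$. This gives $\theta\le CKp|w|$ and proves Eq.~\eqref{eq:slow}.

\smallskip\noindent\textbf{Step 4: A common period.}
Go through the slow states in order of nonincreasing lifetime. Select $y$ if $\mc C_y$ is disjoint from the sets of the states selected earlier. From now on, let $p$ be the least common multiple of the selected $p_y$, with $p=1$ if there are none. The selected $p_y=|\mc C_y|$ sum to at most $X$, so $p\le\La(X)$.

For each slow $x$, there are a selected $y$ with $\gamma_y\ge\gamma_x$ and a state $v\in\mc C_x\cap\mc C_y$. Apply Eq.~\eqref{eq:transfer} to $(x,v)$ and to $(v,y)$ with $\gamma=\gamma_x$. By Eqs.~\eqref{eq:close} and \eqref{eq:slow}, $\|\nabla_{p_y}F_x\|_{\gamma_x}\le X^C$. Since $p_y$ divides $p$, telescoping gives $\|\nabla_pF_x\|_{\gamma_x}\le pX^C$. If $x$ is not slow, the same bound holds because the norm is at most $M_x<2R$. As $\gamma_x^{2M_x}\ge1/16$, we conclude that
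\begin{equation}\label{eq:life}
\sum_x\sum_{n\le2M_x}|\nabla_pF_x(n)|\le pX^C .
\end{equation}

\smallskip\noindent\textbf{Step 5: Passing to the sup norm.}
Let $D_n(x)=|\nabla_pF_x(n)|$ and $\delta_n=\|D_n\|_\infty$. The reward does not depend on $n$, so $D_{n+1}(x)\le\max_aP_{x,a}D_n$ for $p\le n<L$. In particular, $\delta_n$ is nonincreasing for $p\le n\le L$.

Let $M=2^jp$ with $2M\le L$. Start at a state that maximizes $D_{2M}$, and follow the maximizing actions. Then $\delta_{2M}\le\E D_{2M-t}(x_t)$ for $0\le t<M$. Summing over $t$ gives
\begin{equation}\label{eq:rec}
M\delta_{2M}\le S_j+\delta_M\sum_{x:M_x<M}\E\,\#\{t<M:x_t=x\},\qquad S_j\triangleq\sum_{x:M_x\ge M}\ \sum_{M<n\le2M}D_n(x).
\end{equation}
Suppose that $M_x<M$, and let $\gamma=1-1/M$. Then $d_\gamma(x,x)>K$. The expected discounted number of visits to $x$ is maximized by a stationary deterministic policy started at $x$. It is therefore at most $1/((1-\gamma)d_\gamma(x,x))\le M/K$. Since $\gamma^t\ge1/e$ for $t<M$, the sum of expectations in Eq.~\eqref{eq:rec} is at most $eXM/K\le M/4$.

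With $a_j=2^jp\,\delta_{2^jp}$, we obtain $a_{j+1}\le2S_j+a_j/2$. By Eq.~\eqref{eq:life}, $\sum_jS_j\le pX^C$. Therefore
\[
\sum_{n=p}^L\delta_n\le\sum_{j:2^jp\le L}a_j\le2p+4\sum_jS_j\le pX^C .
\]
This completes the proof. \qed

\section{Proof of Lemma \ref{lem:entropy}}\label{ap:entropy}

For the first claim, take $\Gamma=1$ throughout. Use $\mc F=\{V_1,\dots,V_L\}$ if $\log L\le X$, and $\mc F=\{0\}$ otherwise.

For the second claim, we construct a set $\mc F$ with $|\mc F|\le(X\La(X))^C$, and functions $f_{i,h}\in\mc F$, such that
\begin{equation}\label{eq:goal}
\langle q,e\rangle\le X^{-7}\quad\text{for all }q\in Q^P,\qquad\text{where }e_{i,h}\triangleq\Var_i(V_{h+1}-f_{i,h}).
\end{equation}
This suffices. Indeed, set $\Gamma_{i,h}=X$ exactly when $e_{i,h}>\sigma^2_{i,h}/X$. Then $\langle q,\Gamma^6\sigma^2\rangle\le1+X^7\langle q,e\rangle\le2$, and $\log|\mc F|\le C\sqrt{X\log X}$.

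\smallskip\noindent\textbf{Removing the step-dependent rewards:}
In both classes, $r_h=r+r_h'$ with $r\ge0$ and $0\le r'_h\le1/L$. Let $\delta=X^{-7}/8$. If $L<1/\delta$, the set $\{V_1,\dots,V_L\}$ is already small enough. Otherwise, split the steps into at most $2/\delta$ blocks $[h_0,h_1)$ of length at most $\delta L$.

In each block, define $V'_h$ by value iteration with reward $r$, starting from $V'_{h_1}=V_{h_1}$. Then $0\le V_h'\le V_h$. The difference $E_h=V_h-V_h'$ lies in $[0,\delta]$, and $E_{h_1}=0$. Since $V'_h(x_h)\ge P_{i_h}V'_{h+1}$, every policy satisfies
\[
\E\sum_{h=h_0}^{h_1-1}\Var_{i_h}(E_{h+1})
\le\E\sum_{h=h_0}^{h_1-1}\big(E_h(x_h)^2-(P_{i_h}E_{h+1})^2\big)
\le2\delta\,\E\sum_{h=h_0}^{h_1-1}\big(V_h(x_h)-P_{i_h}V_{h+1}\big).
\]
Summed over all blocks, the right side telescopes to at most $2\delta$.

\smallskip\noindent\textbf{Total deviation in a block:}
Let $B=\La(X)X^C$. By Theorem \ref{thm:period}, which is trivial for blocks shorter than three, the functions $V'_h$ split into at most $p\le\La(X)$ subsequences whose lengths in sup norm sum to at most $B$.

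Under any policy, put $Y_h=V'_h(x_h)$ and $\bar Y_h=P_{i_h}V'_{h+1}\le Y_h$. Then $\E\sum_h(Y_h-\bar Y_h)\le1$. For a deterministic sequence $k_h\in[0,1]$, let
\[
Z_h=P_{i_h}|V'_{h+1}-k_h|-|Y_h-k_h|+(Y_h-\bar Y_h).
\]
Jensen's inequality gives $Z_h\ge0$, and telescoping gives $\E\sum_hZ_h\le2+\sum_h|k_{h+1}-k_h|$. If $Y_h=k_h$, then $Z_h\ge P_{i_h}|V'_{h+1}-\bar Y_h|$.

For each state $x$ and each subsequence, take the sequence $k$ that equals $V_h'(x)$ at the steps of the subsequence and is constant in between. At every step, $Y_h=k_h$ for one of these at most $pX$ sequences. Hence
\begin{equation}\label{eq:dev}
\E\sum_{h=h_0}^{h_1-1}P_{i_h}|V'_{h+1}-\bar Y_h|\le X(2p+B)\le3XB .
\end{equation}

\smallskip\noindent\textbf{The net:}
Let $\eps=\delta^2/(12XB)$. In each block, the functions $V'_h$ have an $\eps$-net in sup norm of size at most $p+B/\eps$. Let $\mc F$ consist of the functions $\operatorname{sign}(f')\max\{|f'|-2\eps,0\}$, where $f'$ is a net point of some block minus a constant in $\eps\mathbb Z\cap[0,1]$. Then $|\mc F|\le(X\La(X))^C$.

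The function $f=V'_{h+1}-P_iV'_{h+1}$ is within $2\eps$ of some such $f'$. Let $f_{i,h}$ be the corresponding element of $\mc F$. At each state, $f_{i,h}$ lies between $0$ and $f$, and within $4\eps$ of $f$. Thus $(f-f_{i,h})^2\le4\eps|f|$, and
\[
e_{i,h}\le2\Var_i(E_{h+1})+8\eps P_i|f|.
\]
By Eq.~\eqref{eq:dev}, $\langle q,e\rangle\le4\delta+8\eps\cdot3XB\cdot2/\delta=8\delta$. This is Eq.~\eqref{eq:goal}. \qed

\section{Proof of Lemmas \ref{lem:reduction}, \ref{lem:code} and \ref{lem:primes}}\label{ap:lower}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Draw the arm laws independently for each context. With probability $1/2$, all arms are drawn independently from $\Pi_0$. Otherwise, one uniformly chosen arm is drawn from $\Pi_1$ instead.

Fix an episode and condition on its context. Write $\E_0$ for the first case in this context, and $\E_a$ for the case where arm $a$ is drawn from $\Pi_1$. Let $Z_a=\kappa_h$ if the learner pulls $a$ at step $h$ of this episode, and $Z_a=0$ if it does not pull $a$. Let $Z=\sum_aZ_a$. By Eq.~\eqref{eq:payoff}, the expected regret of the episode is at least $\Delta\E_0Z$ in the first case and $\Delta(1-\E_aZ_a)$ in the second.

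Let $N_a$ be the number of earlier pulls of arm $a$ in this context. The variable $\max\{Z_a,\mathbb I\{N_a>n\}\}\in[0,1]$ is a function of the first $n$ outcomes of that arm and of independent randomness that has the same law in both cases. Hence
\[
\E_aZ_a\le\E_0Z+\Pb_0\{N_a>n\}+1/4 .
\]
We have $\sum_a\E_0N_a\le T/J$ and $J(A-1)\ge XA/8$. So the average of $\Pb_0\{N_a>n\}$ over $a$ is at most $8T/(XAn)\le1/4$. The average regret of the episode is therefore at least $\frac\Delta2\E_0Z+\frac\Delta2(\frac12-\E_0Z)=\Delta/4$. Summing over episodes proves the lemma.
\end{proof}

We first dispose of small parameters. Take two absorbing outcomes with terminal rewards $0$ and $1$, and let $v=1/2$. By Pinsker's inequality, the two Bernoulli laws with means $1/2\mp\Delta$ form a $\Delta$-hard pair for $\Delta=1/(12\sqrt n)$. This proves Lemma \ref{lem:code} when $\Lambda_2$ is below any given universal constant, and Lemma \ref{lem:primes} when $\Lambda_1$ is. We now assume that they are large.

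\begin{proof}[Proof of Lemma \ref{lem:code}]
Let $d=\lfloor X/6\rfloor$ and $M=\min\{L-1,\lfloor e^{d/16}\rfloor\}$. Then $M\ge256$ and $\log M\ge c\Lambda_2$. Let $\eps=\min\{1/2,\sqrt{\log M/(4n)}\}$. The set $\mc O$ consists of the states $(j,s)\in\{1,\dots,d\}\times\{\pm1\}$ and one absorbing state without reward, to which they all lead. For $u\in\{\pm1\}^d$, let
\[
\mu_u(j,s)=\frac{1+\eps su_j}{2d},\qquad\bar\mu=2^{-d}\sum_u\mu_u^{\otimes n}.
\]
By the AM--GM inequality, $\bar\mu\ge(2d)^{-n}(1-\eps^2)^{n/2}$ on its support. Draw $u^1,\dots,u^M$ independently and uniformly. Then
\[
\E\,\chi^2\Big(\frac1M\sum_k\mu_{u^k}^{\otimes n}\,\Big\|\,\bar\mu\Big)
\le\frac1M\,\E\sum_{o}\frac{\mu_{u^1}^{\otimes n}(o)^2}{\bar\mu(o)}
\le\frac1M\Big(\frac{1+\eps^2}{\sqrt{1-\eps^2}}\Big)^n\le\frac{e^{2n\eps^2}}M\le\frac1{16}.
\]
Fix vectors $u^k$ for which this divergence is at most $1/16$. The total variation distance is then at most $1/8$.

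Extend the sequence $u^h$ periodically, and let $f_h(j,s)=(1+su_j^h)/2$. Pay $f_h(o)$ in state $o$ at step $h+1$, as the terminal reward if $h+1=L$. Contexts have terminal reward $v=1/2+3\eps/8$, and all other rewards are zero. Then Eq.~\eqref{eq:payoff} holds with $\kappa_h=1$, and
\[
\val(\mu_u)=\frac12+\frac\eps{2d}\max_k\langle u,u^k\rangle .
\]
Under $\Pi_1$, let $u=u^k$ for a uniform $k$. Under $\Pi_0$, let $u$ be uniform on the cube, conditioned on $\max_k\langle u,u^k\rangle\le d/2$. By Hoeffding's inequality, this condition fails with probability at most $Me^{-d/8}\le1/8$. Hence the two priors form an $(\eps/8)$-hard pair.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:primes}]
Let $z=\Lambda_1/2$. Below, $o(1)$ tends to zero as $z\to\infty$, uniformly over $n\ge z^{10}$.

\smallskip\noindent\textbf{The outcome states:}
Let $p_1,\dots,p_k$ be the primes in $(z/2,z]$ that are congruent to $3$ modulo $4$. By the prime number theorem for arithmetic progressions, $k\sim z/(4\log z)$. For large $z$, it follows that
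\[
\prod_jp_j\le z^k\le e^z\le L/3,\qquad\sum_j(p_j+1)\le z^2/\log z\le X/2 .
\]
Let $\mc O=\{(j,x):1\le j\le k,\ x\in\mathbb Z_{p_j}\cup\{\infty\}\}$ and $\varsigma(j,x)=(j,x+1)$, where $\infty+1=\infty$. Let $\chi_j(x)=1$ if $x$ is $\infty$ or a nonzero square modulo $p_j$, and $\chi_j(x)=-1$ otherwise. Put $g(j,x)=(1+\chi_j(x))/2$.

The shifts $\chi_j(\cdot+s)$, $s\in\mathbb Z_{p_j}$, have sum zero and are pairwise orthogonal. They are the nonconstant rows of Paley's Hadamard matrix \cite{paley}. Let $\mu$ be the law that chooses $j$ uniformly and then $x$ uniformly. Under $\mu$, the functions
\[
\varphi_{j,s}(j',x)=\sqrt k\,\mathbb I\{j'=j\}\chi_j(x+s)
\]
are orthonormal and have mean zero. There are at most $z^2$ of them. Moreover, $g\circ\varsigma^s=\frac12+\frac1{2\sqrt k}\sum_j\varphi_{j,s\bmod p_j}$.

\smallskip\noindent\textbf{The arm laws:}
Let $R=2^{40}$, and fix $c_1>0$ with $6R\sqrt{c_1}+R^2c_1/2\le1/2$. Let $\eps=\sqrt{c_1\log z/n}$. For $\theta=(\theta_{j,s})$ with entries in $[0,1]$, let
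\[
S_\theta=\eps\sum_{j,s}\theta_{j,s}\varphi_{j,s},\qquad\frac{d\mu_\theta}{d\mu}=\frac{e^{S_\theta}}{\mu e^{S_\theta}} .
\]
We have $|S_\theta|\le\eps z^{3/2}$. Since $n\ge z^{10}$, both $\eps z^3$ and $n\eps^3z^{9/2}$ are $o(1)$. Taylor expansion gives, uniformly in $\theta$ and in the outcome,
\begin{equation}\label{eq:taylor}
\frac{d\mu_\theta}{d\mu}=1+S_\theta+o(\eps),\qquad n\log\mu e^{S_\theta}=\tfrac12n\eps^2\|\theta\|_2^2+o(1).
\end{equation}
By the Chinese remainder theorem, waiting lets the learner choose the shifts of all $k$ cycles independently. Therefore
\begin{equation}\label{eq:val}
\val(\mu_\theta)=\frac12+\frac\eps{2\sqrt k}\sum_j\max_s\theta_{j,s}+o(\eps).
\end{equation}

\smallskip\noindent\textbf{The priors:}
Let $D=\lfloor\frac18\log_2z\rfloor$, and let $\nu_0$ be uniform on the points $t_l=l/(2D)$, $l=0,\dots,D$. By Lagrange interpolation, every polynomial $F$ of degree at most $D$ satisfies $F(1)=\sum_l\alpha_lF(t_l)$, where
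\[
|\alpha_l|=\prod_{l'\ne l}\frac{2D-l'}{|l-l'|}\le\binom{2D}D\binom Dl\le8^D .
\]
Since $2^{-D}\le1/(D+1)$, the measure $\nu_1=\nu_0+16^{-D}(\delta_1-\sum_l\alpha_l\delta_{t_l})$ is a probability measure, where $\delta_t$ is the point mass at $t$. It has the same first $D$ moments as $\nu_0$, and it gives mass at least $z^{-1/2}$ to the point $1$.

Under $\Pi_0$, let the entries of $\theta$ be i.i.d.\ from $\nu_0$, so that they are at most $1/2$. Under $\Pi_1$, let them be i.i.d.\ from $\nu_1$, conditioned on $\max_s\theta_{j,s}=1$ for all $j$. By Eq.~\eqref{eq:val}, the values are separated as required, with
\[
v=\tfrac12+\tfrac38\eps\sqrt k,\qquad\Delta=\tfrac1{16}\eps\sqrt k\ge c\sqrt{\Lambda_1/n}.
\]
The condition in $\Pi_1$ fails with probability at most $ke^{-\sqrt z/2}=o(1)$. We may therefore ignore it when we bound the total variation.

\smallskip\noindent\textbf{Indistinguishability:}
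For a sample $o_1,\dots,o_n$, let $Y_{j,s}=\eps\sum_t\varphi_{j,s}(o_t)$. Under any $\mu_\theta$, Eq.~\eqref{eq:taylor} shows that $|\E Y_{j,s}|$ and the variance of $Y_{j,s}$ are at most $2n\eps^2=2c_1\log z$. Each summand has modulus at most $\eps\sqrt k=o(1)$. By Bernstein's inequality, $|Y_{j,s}|>6\sqrt{c_1}\log z$ has probability at most $2z^{-3}$. So the event $\mc G$ that this happens for no $(j,s)$ has probability $1-o(1)$ under both mixtures.

By Eq.~\eqref{eq:taylor}, the density with respect to $\mu^{\otimes n}$ of the mixture built from $\nu\in\{\nu_0,\nu_1\}$ is
\[
(1+o(1))\prod_{j,s}\int F_{j,s}\,d\nu,\qquad F_{j,s}(t)\triangleq\exp\big(tY_{j,s}-\tfrac12t^2n\eps^2\big).
\]
On $\mc G$, the choice of $c_1$ gives $z^{-1/2}\le|F_{j,s}(t)|\le z^{1/2}$ for all complex $t$ with $|t|\le R$. By Cauchy's estimates, the Taylor polynomial of degree $D$ approximates $F_{j,s}$ on $[0,1]$ within $z^{1/2}R^{-D}\le z^{-7/2}$, for large $z$. Since the first $D$ moments agree,
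\[
\frac{\int F_{j,s}\,d\nu_1}{\int F_{j,s}\,d\nu_0}=1+O(z^{-3}).
\]
There are at most $z^2$ factors, so the ratio of the two mixture densities is $1+o(1)$ on $\mc G$. The total variation distance is therefore $o(1)$, which is below $1/4$ for large $z$.
\end{proof}

\end{document}
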